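# On discontinuity of training of deep ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a small step size does not make the training of a wide deep ReLU network reproducible. Two networks with at least two hidden layers are trained by full-batch gradient descent under the maximal update parametrization. Their initial weights differ by order $\epsilon$, and the step sizes are at most $\epsilon^2$. In the limit of large width, their features at any small training time $t$ differ by at least $ct^{64}$, where $c>0$ depends neither on $\epsilon$ nor on the step sizes. Thus a vanishing perturbation has a non-vanishing effect after an arbitrarily short time. It follows that gradient descent does not converge to gradient flow, or to any other trajectory, uniformly in the width.

## 1 Introduction

Much of the theory of deep learning replaces gradient descent by gradient flow. This rests on the belief that, once the step size is small, small errors in the weights stay small over a bounded training time. For smooth objectives the belief is justified, because errors grow at most exponentially (Hardt et al., 2016). Estimates that do not deteriorate with the width are known for one hidden layer under smoothness assumptions (Mei et al., 2018) and for deep linear networks (Chizat et al., 2024). Chaintron et al. (2026) obtain an Osgood modulus of continuity for the gradient in an infinite-size limit of residual networks.

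For deep ReLU networks the evidence points both ways. Elkabetz and Cohen (2021) describe the extent to which gradient flow represents gradient descent as an open question. They give curvature bounds and experiments suggesting that the approximation is good for homogeneous activations. On the other hand, Summers and Dinneen (2021) find that changing one bit of one initial weight causes nearly as much variability as a new random seed. Kwok et al. (2025) observe that the divergence of nearby runs does not follow the exponential law of linearized dynamics. Shamir et al. (2020) attribute much of the irreproducibility they observe to ReLU.

We consider the following form of the question. *When the step size is small, do the trained weights of a deep ReLU network depend continuously on the initial weights, uniformly in the width?* We work in the feature learning regime of Yang and Hu (2021), and we prove that the answer is no. The result holds for every depth with at least two hidden layers, for all linearly independent training inputs, and for the usual losses. All layers are trained from a Gaussian initialization.

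The closest lower bounds that we know concern specially constructed nonsmooth convex objectives (Bassily et al., 2020; Ahn et al., 2022). There, $N$ steps of size $\eta$ can separate nearby runs by order $\eta\sqrt N$. This separation vanishes as $\eta\to0$ with the training time $\eta N$ fixed, whereas ours does not. Li et al. (2026) study how changes of activation affect the response of a given ReLU network to a perturbation, under both gradient descent and gradient flow. Our effect is collective and appears as the width grows. It excludes every width-independent modulus of continuity, including bounds of the form $C\epsilon e^{Ct}$ and $C\epsilon^{\exp(-Ct)}$.

Section 2 describes the model and states the main theorem. Section 3 gives three consequences, and Section 4 concludes. The proofs are in the Appendix.

## 2 Separation of Nearby Runs for Deep ReLU Networks

### 2.1 Gradient descent for a deep ReLU network

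Fix a number $L\ge2$ of hidden layers, inputs $x_1,\dots,x_m\in\mathbb R^d$, and a loss $\mathcal L:\mathbb R^m\to\mathbb R$. We assume throughout that

- the inputs are linearly independent;
- $\nabla\mathcal L$ is locally Lipschitz, and no coordinate of $\nabla\mathcal L(0)$ is zero.

The logistic loss and the square loss with nonzero labels satisfy the second condition.

Every hidden layer has $n$ nodes. On $\mathbb R^n$ we use $\langle w,w'\rangle=w^Tw'/n$ and the corresponding norm $\|\cdot\|$. On inputs we use the ordinary inner product and norm $|\cdot|$. Let $\sigma(z)=\max(z,0)$ and $\sigma'(z)=I(z>0)$. The forward and backward passes are
$$h_i^0=x_i,\qquad z_i^l=W^lh_i^{l-1},\qquad h_i^l=\sigma(z_i^l),\qquad f_i=\langle a,h_i^L\rangle,$$
$$b_i^L=a,\qquad \delta_i^l=\sigma'(z_i^l)\,b_i^l,\qquad b_i^{l-1}=(W^l)^T\delta_i^l ,$$
where products of vectors are coordinatewise. With $r=-\nabla\mathcal L(f)$, a step of size $\eta$ adds
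$$\eta\sum_i r_i\delta_i^1x_i^T\ \text{ to }W^1,\qquad \frac\eta n\sum_i r_i\delta_i^l(h_i^{l-1})^T\ \text{ to }W^l\ \ (l\ge2),\qquad \eta\sum_i r_ih_i^L\ \text{ to }a .$$
The initial entries are independent. They are $N(0,1)$ in $W^1$ and $a$, and $N(0,1/n)$ in the other matrices. This is gradient descent under the maximal update parametrization.

A *schedule* is a finite set of times starting at $0$. The successor of $s$ is $s^+$, and the step taken at time $s$ has size $\eta_s=s^+-s$. All times below belong to the schedule, and we write $h^l_{t,i}$ for the value of $h^l_i$ at time $t$.

### 2.2 Distance between two runs

Let $U$ and $\Xi$ be independent $n\times d$ standard Gaussian matrices. We compare two runs whose first layers start at
$$\sqrt{1-\epsilon^2}\,U+\epsilon\,\Xi\qquad\text{and}\qquad\sqrt{1-\epsilon^2}\,U-\epsilon\,\Xi ,$$
where $0\le\epsilon\le1/2$. The runs share the other initial weights, the data and the schedule. Each run on its own has the standard initialization. A prime marks the second run, and we put
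$$D_n(t)=\|h^1_{t,1}-h'^{\,1}_{t,1}\| .$$
Since $D_n(t)\le|x_1|\,n^{-1/2}\|W^1_t-W'^{\,1}_t\|_F$, a lower bound on $D_n(t)$ is also a lower bound on the distance between the weights.

**Proposition 1.** *There is $t_0>0$ such that, for every schedule and every $t\le t_0$, $D_n(t)$ converges almost surely to a constant $D(t)$. For a fixed schedule, $D(t)\to0$ as $\epsilon\to0$. The limiting distance also exists for two runs with the same initial weights and different schedules.*

### 2.3 Asymptotic separation with vanishing perturbation

We have $D(0)\le2\epsilon|x_1|$. Our main result shows that the continuity in Proposition 1 is lost as the schedule is refined.

**Theorem 1.** *There are $c,t_0,\epsilon_0>0$, depending only on $L$, the inputs and the loss, with the following property. If $0<\epsilon\le\epsilon_0$ and all step sizes are at most $\epsilon^2$, then*
$$D(t)\ \ge\ c\,t^{64}\qquad\text{for all }t\le t_0 .$$

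In particular, for constant steps $t/N$ and every $t\in(0,t_0]$,
$$\liminf_{\epsilon\downarrow0}\ \liminf_{N\to\infty}\ \lim_{n\to\infty}D_n(t)>0 .$$

### 2.4 Remarks

Informally, the mechanism is as follows. A first-layer node that becomes inactive on all training inputs never moves again. Some nodes approach this state tangentially and turn back just before reaching it. In nonsmooth dynamics such an event is called grazing (Nordmark, 1991). If the two runs disagree by $\nu$, then a fraction of order $\nu$ of the nodes is lost in one run and recovers in the other. These nodes contribute order $\sqrt\nu$ to the root mean square distance, and the second layer passes this difference on to the remaining nodes. The feedback resembles the equation $\dot\nu=\sqrt\nu$, whose solutions reach order $t^2$ from any positive initial value. In turbulence, this kind of unpredictability is called spontaneous stochasticity (Lorenz, 1969; Bernard et al., 1998).

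The theorem concerns individual weights and features. The two runs have the same law, so their infinite-width outputs coincide. Hence there is no conflict with continuous-time descriptions of kernels and outputs, such as that of Bordelon and Pehlevan (2022).

The width tends to infinity first, and we do not quantify how large it must be. The constant $c$ may be very small, and we have not optimized the exponent $64$.

## 3 Consequences

### 3.1 Gradient descent and gradient flow

No perturbation of the initial weights is needed, because changing the step size has the same effect. Fix $t\in(0,t_0]$. Let $h^{[N]}$ be the vector $h^1_{t,1}$ obtained with $N$ steps of size $t/N$, always from the same initial weights.

**Corollary 1.** *For every $N$, almost surely,*
$$\liminf_{N'\to\infty}\ \lim_{n\to\infty}\|h^{[N]}-h^{[N']}\|\ge ct^{64}/2 .$$
*Consequently, for any random vectors $g_n\in\mathbb R^n$, almost surely,*
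$$\limsup_{N\to\infty}\ \limsup_{n\to\infty}\|h^{[N]}-g_n\|\ge ct^{64}/4 .$$

One may take for $g_n$ the feature vector produced by gradient flow at width $n$, under any definition of a solution. Thus the discretization error has no bound that is independent of the width and vanishes with the step size.

### 3.2 The end of training

With one training example and a small label, we can follow the separation until the loss vanishes.

**Corollary 2.** *Let $m=1$ and $\mathcal L(f)=(y-f)^2/2$. There are $c,y_0,\epsilon_0>0$, depending only on $L$ and $x_1$, such that the following holds for $0<y\le y_0$, $0<\epsilon\le\epsilon_0$ and any constant step $\eta\le\epsilon^2$. The limit $D(t)$ exists at all times, the limiting loss tends to zero as $t\to\infty$, and $D(t)\ge cy^{64}$ for all sufficiently large $t$.*

### 3.3 Predictions

Before training, the outputs of the two runs differ by $O_p(\epsilon n^{-1/2})$, while those of two independent networks differ by order $n^{-1/2}$. Training removes the factor $\epsilon$.

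**Corollary 3.** *Let $x,x_1,\dots,x_m$ be linearly independent, with $x^Tx_1\neq0$. Under the conditions of Theorem 1, with constants that may also depend on $x$,*
$$\limsup_{n\to\infty}\Pr\left\{|f_t(x)-f'_t(x)|\le\xi\,t^{64}n^{-1/2}\right\}\le C\xi$$
*for all $\xi>0$ and $0<t\le t_0$.*

## 4 Concluding Remarks

In a wide deep ReLU network trained with small steps, an arbitrarily small change of the initial weights or of the step size changes the learned features by a fixed amount. This happens at the very start of training and without sampling noise. Arguments that follow individual weights through a stability estimate must therefore depend on the width or on the number of steps.

Three questions remain open. The first is the true exponent in Theorem 1. The second is whether the theorem holds with the limits in the other order, that is, for gradient flow at finite width. The third is whether a similar separation occurs for leaky ReLU, where no node is lost permanently and our argument does not apply.

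## A Appendix

The constants $c,C>0$ depend only on $L$, the inputs and the loss. A term $o(1)$ tends to zero with $t$, uniformly in $\epsilon$ and in the schedule. We decrease $t_0$ finitely many times. The symbol $\int_0^tg_s\,ds$ stands for $\sum_{s<t}\eta_sg_s$.

**Lemma 1.** *Let $g$ be a centered Gaussian variable, $A$ any event, and $\|\cdot\|$ the $L^2$ norm.*

*(a) $c\Pr(A)^{3/2}\|g\|\le\|1_Ag\|\le C\Pr(A)^{9/20}\|g\|$.*

*(b) If $(X_0,\dots,X_N)$ is centered Gaussian and $\|X_0\|+\sum_j\|X_{j+1}-X_j\|\le q$, then $\Pr\{\max_j|X_j|>\xi q\}\le2e^{-\xi^2/4}$.*

**Proof.** The upper bound in (a) is Hölder's inequality with the $L^{20}$ norm of $g$. The lower bound follows from $\Pr\{|g|<\Pr(A)\|g\|/2\}\le\Pr(A)/2$. In (b), $\max_j|X_j|/q$ is at most a convex combination of absolute values of standard Gaussians. Jensen's inequality gives $\mathrm E\exp(\max_jX_j^2/4q^2)\le\sqrt2$. ∎

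### A.1 Proof of Proposition 1

From now on $W^l$ and $a$ denote the initial weights. Summing the updates gives
$$
\begin{aligned}
z^l_{t,i}&=W^lh^{l-1}_{t,i}+\int_0^t\sum_jr_{s,j}\langle h^{l-1}_{s,j},h^{l-1}_{t,i}\rangle\,\delta^l_{s,j}\,ds,\\
b^l_{t,i}&=(W^{l+1})^*\delta^{l+1}_{t,i}+\int_0^t\sum_jr_{s,j}\langle\delta^{l+1}_{s,j},\delta^{l+1}_{t,i}\rangle\,h^l_{s,j}\,ds,
\end{aligned}\tag{1}
$$
with the conventions $\delta^{L+1}=1$ and $(W^{L+1})^*\delta^{L+1}=a$.

#### A.1.1 The limit model

We use an operator form of the limit of Yang (2020). Related representations appear in Chizat et al. (2024) and Altrock and Dereich (2026).

For each layer, let $\Omega_l$ be the probability space of countably many independent standard Gaussian coordinates. The coordinates form three groups: the *initial* ones, an infinite *forward* group, and an infinite *backward* group. The initial coordinates are the row vectors $U,\Xi\in\mathbb R^d$ when $l=1$, and $a$ when $l=L$.

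Call $U$ and $a$ even, and $\Xi$ odd. Split each infinite group into infinitely many even and infinitely many odd coordinates. Let $S$ act on $L^2(\Omega_l)$ by reversing the signs of the odd coordinates. A function $w$ is even if $Sw=w$ and odd if $Sw=-w$.

For $2\le l\le L$, choose linear isometries

- $\Lambda_l$ from $L^2(\Omega_{l-1})$ into the closed linear span of the forward coordinates of $\Omega_l$;
- $\Gamma_l$ from $L^2(\Omega_l)$ into the closed linear span of the backward coordinates of $\Omega_{l-1}$.

We choose them to commute with $S$, by matching even and odd orthonormal bases separately. Put
$$W^l=\Lambda_l+\Gamma_l^*\quad(l\ge2),\qquad W^1=\sqrt{1-\epsilon^2}\,U+\epsilon\,\Xi .$$
The *limit run* is defined by (1), with $L^2$ inner products and with $h,\delta,f,r$ defined as before. Applying $S$ to it gives the second run. We write $\Delta w=w-Sw$.

By induction, $h^{l-1}_{s,i}$ depends on the backward coordinates only through the variables $\Gamma_l\delta^l_{s',j}$ with $s'<s$. It is therefore orthogonal to $\Gamma_lw$ whenever $w$ is orthogonal to these $\delta^l_{s',j}$. The same argument applies to $\delta^l_{s,i}$ and the forward coordinates. Hence
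$$\Gamma_l^*h^{l-1}_{s,i}\in\operatorname{span}\{\delta^l_{s',j}:s'<s\},\qquad\Lambda_l^*\delta^l_{s,i}\in\operatorname{span}\{h^{l-1}_{s',j}:s'\le s\}.\tag{2}$$
The coefficients in (2), and the covariances of each new Gaussian term, are determined by the laws of earlier variables. So the joint law of any number of runs does not depend on the choice of isometries. In particular, *the law of one run does not depend on $\epsilon$*.

We use the following result.

**Master theorem** (Yang, 2020, Theorem 2.10 and the remarks following it). *Start with vectors in $\mathbb R^n$ whose coordinates are i.i.d. copies of a Gaussian vector. Form finitely many new vectors by applying fixed polynomially bounded measurable functions coordinatewise, and by multiplying by independent matrices with i.i.d. $N(0,1/n)$ entries or by their transposes. Then the coordinate average of any polynomially bounded function of these vectors converges almost surely to its expectation under the limit variables.*

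In that theorem, the limit of $Ww$ is a Gaussian term plus a correction. The Gaussian terms of a given matrix have covariance $\mathrm E(ww')$. They are independent of the initial variables and of the Gaussian terms of the transpose and of the other matrices. The correction is $\sum_jc_jy_j$, where the $c_j$ are the regression coefficients of $w$ on the Gaussian terms of the earlier products $W^Ty_j$. In our notation the two parts are $\Lambda w$ and $\Gamma^*w$, and symmetrically for $W^T$.

At time $0$ the corrections vanish. Indeed, $z^l_{0,i}=\Lambda_lh^{l-1}_{0,i}$ by (2). By downward induction, $b^l_{0,i}$ is a centered Gaussian independent of the forward coordinates, so $\Lambda_l^*\delta^l_{0,i}=0$ and $b^{l-1}_{0,i}=\Gamma_l\delta^l_{0,i}$. These Gaussians have positive variances, and $f_0=0$.

Let $\bar z^l_i$ be the value of $z^l_{0,i}$ when $\epsilon=0$. It is a linear function of the even coordinates. Given $t$, define the even event
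$$Q_l=\left\{\sigma'(z^l_{s,i})\ne\sigma'(\bar z^l_i)\ \text{ or }\ \sigma'(Sz^l_{s,i})\ne\sigma'(\bar z^l_i)\ \text{ for some }i\text{ and some }s\le t\right\}.$$

#### A.1.2 Estimates for short times

The next lemma counts sign changes in the manner of Allen-Zhu et al. (2019).

**Lemma 2.** *For $s,s'\le t\le t_0$, all $z,h,b,\delta$ have norm at most $C$, and*

*(a) $\|z^l_{s,i}-z^l_{s',i}\|+|f_s-f_{s'}|+|r_s-r_{s'}|\le C|s-s'|$;*

*(b) $\Pr(Q_l)\le C(t+\epsilon)^{2/3}$;*

*(c) $\|b^l_{s,i}-b^l_{0,i}\|+\|\delta^l_{s,i}-\delta^l_{0,i}\|\le Ct^{3/10}$.*

**Proof.** The initial weights have operator norm at most $2$. While the trained weights stay within distance $1$ of them, all the vectors and $r$ are bounded by $C$, and a step moves the weights by at most $C\eta_s$. This continues up to a fixed time. The forward pass is Lipschitz in the weights, which gives (a).

By (a) and Minkowski's inequality, $\max_{s\le t}|z^l_{s,i}-\bar z^l_i|$ has norm at most $C(t+\epsilon)$. Hence $\Pr(Q_l)\le C\xi+C(t+\epsilon)^2/\xi^2$ for every $\xi>0$. Taking $\xi=(t+\epsilon)^{2/3}$ gives (b).

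Part (c) concerns one run, so we may take $\epsilon=0$. Omitting $i$, we have
$$\|\delta^l_s-\delta^l_0\|\le\|b^l_s-b^l_0\|+\|1_{Q_l}b^l_0\|,\qquad\|b^l_s-b^l_0\|\le2\|\delta^{l+1}_s-\delta^{l+1}_0\|+Ct .$$
Lemma 1(a) gives $\|1_{Q_l}b^l_0\|\le Ct^{3/10}$, and downward induction finishes the proof. ∎

In particular, for $s\le t_0$ all $r_{s,i}$ are nonzero, and the output weight $a_s$ is not the zero function.

**Lemma 3.** *Up to time $t_0$, no $z^l_{s,i}$ has an atom. For each $l$, the family $\{h^l_{s,i}\}_{s,i}$ is linearly independent, and so is the family $\{\delta^l_{s,i}\}_{s,i}$.*

**Proof.** We use induction in the order of computation. The "past" means the Gaussian variables already used in the layer under consideration. The vector $(z^1_{0,i})_i$ is a nondegenerate Gaussian, because the inputs are linearly independent.

Let $l\ge2$. By (2) and linear independence in layer $l-1$, the vector $(z^l_{s,i})_i$ is a nondegenerate Gaussian given the past. Hence it has no atoms, and no nontrivial combination of the $h^l_{s,i}$ is a function of the past. For $l=L$ the same holds for $\delta^L_{s,i}=a_s\sigma'(z^L_{s,i})$.

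Let $l<L$. In the same way, $(b^l_{s,i})_i$ is a nondegenerate Gaussian given the past. With positive probability all $z^l_{s,i}$ are positive, so no nontrivial combination of the $\delta^l_{s,i}$ is a function of the past.

Finally,
$$z^1_{s^+,i}=z^1_{s,i}+\eta_s\sum_jr_{s,j}\,(x_j^Tx_i)\,\sigma'(z^1_{s,j})\,b^1_{s,j}.$$
Given the past before $b^1_s$, each coordinate is either unchanged or a nondegenerate Gaussian. So no atom appears. On the event that all $z^1_{s,j}$ are positive, the whole vector is nondegenerate. Thus the corresponding event at time $s^+$ has positive probability, and the $h^1_{s^+,i}$ are linearly independent modulo the past. ∎

#### A.1.3 Proof of Proposition 1

Run (1) at width $n$ with the residuals and inner products replaced by their values in the limit model, and mark the resulting vectors by a tilde. The master theorem applies to any finite number of such runs, with equal or different schedules.

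We claim that each true vector is at distance tending to zero from its tilde version, almost surely. We argue in the order of computation. The matrices $W^l$, $l\ge2$, eventually have norm at most $3$, so every operation is continuous except the formation of $\delta$. For that operation, on any probability space and for every $\xi>0$,
$$\|\sigma'(z)b-\sigma'(\tilde z)\tilde b\|\le\|b-\tilde b\|+\|\tilde b\|_{L^4}\left(\Pr\{|\tilde z|\le\xi\}+\xi^{-2}\|z-\tilde z\|^2\right)^{1/4}.\tag{3}$$
Apply (3) to the uniform measure on the $n$ nodes. Let $n\to\infty$ and then $\xi\to0$, using Lemma 3. This proves the claim.

Thus the joint empirical laws of the true vectors converge, together with their second moments, and $D(t)=\|\Delta h^1_{t,1}\|$. The same induction in the limit model, with the run at $\epsilon=0$ as the tilde run, shows that $D(t)\to0$ as $\epsilon\to0$. ∎

### A.2 Proof of Theorem 1

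We work in the limit model with a fixed $t\le t_0$. A *type* of layer $l$ is one of the $2^m$ events that specify the signs of $\bar z^l_1,\dots,\bar z^l_m$. A type $\alpha$ has probability $p_\alpha>0$, which does not depend on $\epsilon$ or on the schedule.

Let $\pi_l$ be the type of layer $l$ that is active at $x_1$ only, and let $G=\pi_1\setminus Q_1$. For small $t$ and $\epsilon$ we have $\Pr(G)\ge c$.

#### A.2.1 Nodes that are active at one input

By (1), (2) and Lemma 3, there are unique constants $c_{s,s',j}$ such that
$$b^1_{s,1}=\Gamma_2\delta^2_{s,1}+\sum_{s'\le s}\sum_jc_{s,s',j}\,h^1_{s',j}.$$
Define
$$Y_0=z^1_{0,1},\qquad Y_{s^+}=Y_s+\eta_sr_{s,1}|x_1|^2\Big(\Gamma_2\delta^2_{s,1}+\sum_{s'\le s}c_{s,s',1}Y_{s'}\Big).$$
Then $z^1_{s,1}=Y_s$ whenever the node has been active at $x_1$, and at no other input, at all times before $s$.

Put $Y'=SY$ and $\nu(s)=\|\Delta Y_s\|$. The pair $(Y,Y')$ is a centered Gaussian process, since it is linear in $Ux_1$, $\Xi x_1$ and the backward coordinates. Let
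$$u=Y_0,\qquad v=r_{0,1}|x_1|^2\,\Gamma_2\delta^2_{0,1}.$$
These are independent Gaussians with fixed positive variances.

**Lemma 4.** *For $s,s'\le t$,*

*(a) $\|Y_s-Y_{s'}-(s-s')v\|\le Ct^{3/10}|s-s'|$;*

*(b) the conditional variance of $Y_s$ given the path $Y'$ on $[0,t]$ is at least $\nu(s)^2/2$.*

**Proof.** The variable in (a) is Gaussian. On $G$ it equals the time integral of $r_{\cdot,1}|x_1|^2b^1_{\cdot,1}-v$ between $s'$ and $s$. So (a) follows from Lemma 2 and the lower bound in Lemma 1(a).

For (b), let $w$ be a linear combination of the $Y_s$. The initial first layers of the two runs have correlation $1-2\epsilon^2\ge0$. After adding initial coordinates, we can realize $N$ runs with this pairwise correlation. The sum of the corresponding $N$ copies of $w$ has squared norm
$$N\|w\|^2+N(N-1)\langle w,Sw\rangle .$$
Since $N$ is arbitrary, $\langle w,Sw\rangle\ge0$. Hence the compression $P$ of $S$ to the span of $Y$ satisfies $0\le P\le I$. The projection of $Y_s$ onto the span of $Y'$ has norm $\|PY_s\|$. The conditional variance is therefore
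$$\|Y_s\|^2-\|PY_s\|^2\ge\|Y_s\|^2-\langle Y_s,PY_s\rangle=\nu(s)^2/2 .\qquad∎$$

#### A.2.2 Propagation of a difference

We show that a difference in the first-layer features returns to $Y$, even if it is carried by very few nodes. The difficulty is to exclude cancellation by the other nodes that change sign. We do this by expanding every difference over paths through the layers.

For a type $\alpha$, let $H_\alpha$ be the space of odd functions that vanish outside $\alpha$. Let $\alpha$ be a type of layer $l-1$ and $\beta$ a type of layer $l$. For $w\in H_\alpha$ and $w'\in H_\beta$, put
$$M_{\beta\alpha}w=1_\beta W^lw,\qquad M_{\alpha\beta}w'=1_\alpha(W^l)^*w',$$
$$T_{\beta\alpha}w=p_\beta^{-1/2}1_\beta\Lambda_lw,\qquad T_{\alpha\beta}w'=p_\alpha^{-1/2}1_\alpha\Gamma_lw' .$$
The Gaussians $\Lambda_lw$ and $\Gamma_lw'$ are linear in the odd coordinates, so they are independent of the types. Forward and backward coordinates are independent, and distinct types of one layer are disjoint. Hence, for any types $\alpha,\alpha'$ in layers adjacent to that of $\beta$, above or below,
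$$T_{\beta\alpha}^*T_{\beta\alpha'}=\begin{cases}I,&\alpha=\alpha',\\0,&\alpha\ne\alpha',\end{cases}\qquad\quad M_{\beta\alpha}=p_\beta^{1/2}T_{\beta\alpha}+p_\alpha^{1/2}T_{\alpha\beta}^* .\tag{4}$$
These are the relations of free creation and annihilation operators (Voiculescu, 1991).

A *source* of type $\beta$ in layer $l$ is an element of $H_\beta$ that vanishes outside $Q_l$. For $l=1$ we also allow the addition of $1_\beta g$, where $g$ is linear in $\Xi$. The sources of a given type form a linear space.

Put $\omega=(t+\epsilon)^{3/10}$. When $\omega$ is small, every source $e$ of type $\beta$ satisfies
$$\|T_{\beta\alpha}^*e\|\le C\omega\|e\| .\tag{5}$$
If $e$ vanishes outside $Q_l$, this follows from the Cauchy–Schwarz inequality, Lemma 1(a) and Lemma 2(b). Now let $e=e_1+1_\beta g$ with $e_1$ vanishing outside $Q_1$. Then $T^*_{\beta\alpha}(1_\beta g)=0$ by independence. Also $|\langle e_1,1_\beta g\rangle|\le C\omega\|e_1\|\|1_\beta g\|$, so $\|e_1\|\le2\|e\|$. This proves (5).

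A *path* $\gamma=(\alpha_0,\dots,\alpha_k)$ is a sequence of types in which consecutive types lie in adjacent layers. Its length is $|\gamma|=k\ge0$. Write $M_\gamma=M_{\alpha_k\alpha_{k-1}}\cdots M_{\alpha_1\alpha_0}$, and define $T_\gamma$ likewise. Note that $\|M_\gamma\|\le2^{|\gamma|}$.

**Lemma 5.** *For every $J$ there are $c_J,\omega_J>0$ such that the following holds when $\omega\le\omega_J$. Let $\gamma$ range over the paths of length at most $J$ that end at a given type, and let $e_\gamma$ be a source of the first type of $\gamma$. Then*
$$\Big\|\sum_\gamma M_\gamma e_\gamma\Big\|\ge c_J\sum_\gamma\|e_\gamma\| .$$

**Proof.** Expand $M_\gamma$ by (4) and cancel every adjacent pair $T^*T$. Each surviving monomial has the form $T\cdots T\,T^*\cdots T^*$. If it contains a factor $T^*$, then by (5) it maps $e_\gamma$ to a vector of norm $O_J(\omega\|e_\gamma\|)$. The remaining monomials are a positive multiple of $T_\gamma$, and multiples of $T_{\gamma'}$ for shorter paths $\gamma'$ with the same endpoints. Therefore
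$$\sum_\gamma M_\gamma e_\gamma=\sum_\gamma T_\gamma\tilde e_\gamma+O_J\Big(\omega\sum_\gamma\|e_\gamma\|\Big).$$
The sources $\tilde e_\gamma$ are obtained from the $e_\gamma$ by an invertible triangular scalar matrix, which depends only on $J$ and the $p_\alpha$. So $\sum\|\tilde e_\gamma\|$ and $\sum\|e_\gamma\|$ are comparable.

For $\gamma\ne\gamma'$, cancel the common final steps in $\langle T_\gamma\tilde e_\gamma,T_{\gamma'}\tilde e_{\gamma'}\rangle$. Either (4) gives zero, or one path is exhausted and (5) bounds the result by $C\omega\|\tilde e_\gamma\|\|\tilde e_{\gamma'}\|$. Thus
$$\Big\|\sum_\gamma T_\gamma\tilde e_\gamma\Big\|^2\ge\sum_\gamma\|\tilde e_\gamma\|^2-C\omega\Big(\sum_\gamma\|\tilde e_\gamma\|\Big)^2 .$$
The number of paths is bounded in terms of $J$, so the lemma follows for small $\omega$. ∎

We now construct the expansions. Since $S$ commutes with $W^l$ for $l\ge2$, the differences $\Delta z,\Delta h,\Delta b,\Delta\delta$ satisfy (1) with the same scalar coefficients. The first term is $2\epsilon\,\Xi x_i$ for $\Delta z^1$, and it is $0$ for $\Delta b^L$. Moreover,
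$$\Delta h^l_{s,i}=\sigma'(\bar z^l_i)\Delta z^l_{s,i}+\varphi^l_{s,i},\qquad\Delta\delta^l_{s,i}=\sigma'(\bar z^l_i)\Delta b^l_{s,i}+\psi^l_{s,i},\tag{6}$$
where $\varphi$ and $\psi$ are odd, vanish outside $Q_l$, and have norm at most $C$.

Following (1) and (6) in the order of computation, we assign to each variable $w$ a finite family of sources $w[\gamma]$ with
$$\Delta w=\sum_\gamma M_\gamma\,w[\gamma].$$
The rules are these.

- The terms $2\epsilon\,\Xi x_i$, $\varphi$ and $\psi$ are split by type and placed on paths of length zero.
- Multiplication by $W^l$ or its adjoint extends each path by each type of the target layer, and keeps the source.
- Multiplication by $\sigma'(\bar z^l_i)$ keeps the paths whose last type is active at $x_i$.
- Linear combinations are taken path by path.

Set $J=66L$. Fix $\epsilon_0$, and decrease $t_0$, so that (5), Lemma 5 and the bound $\Pr(G)\ge c$ hold for all $\epsilon\le\epsilon_0$ and $t\le t_0$. The next two lemmas hold for every schedule.

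**Lemma 6.** *Let $w=\sum_{s\le t}\mu_sz^l_{s,i}$ with $\sum|\mu_s|\le3$, and let $\beta$ be a type of layer $l$. Summing over the paths of positive length that end at $\beta$,*
$$\sum_\gamma2^{|\gamma|}\|w[\gamma]\|\le C\|1_{\beta\setminus Q_l}\Delta w\|+Ct^{65}.$$

**Proof.** Put $\theta=t^{-1/L}$, and give an expansion the weight $\sum_\gamma\theta^{|\gamma|}\|w[\gamma]\|$. Let $N$ be the largest weight among the expansions of all $z,h,b,\delta$ up to time $t$. Extending the paths multiplies the weight by $2^m\theta$, and a forward or backward pass does this $L-1$ times. Each time integral contributes at most $CtN$. Hence
$$N\le C\theta^{L-1}(1+tN).$$
Since $\theta^{L-1}t=t^{1/L}$ is small, $N\le1/t$. It follows that
$$\sum_{|\gamma|>J}2^{|\gamma|}\|w[\gamma]\|\le3(2/\theta)^J/t\le Ct^{65}.$$

Next, $1_{\beta\setminus Q_l}\Delta w=1_\beta\Delta w-1_{\beta\cap Q_l}\Delta w$. The last term is itself a source, so subtracting it changes only the coefficient of the path of length zero. Now apply Lemma 5 to the paths of length at most $J$. ∎

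**Lemma 7.** *There are a constant $K_0>0$ and a deterministic kernel*
$$K(s,s')=(K_0+o(1))\,(s-s'^{\,+}),\qquad s'<s\le t,$$
*such that $F_s=\int_0^sK(s,s')\,h^1_{s',1}\,ds'$ satisfies*
$$\Big\|\sum_{s\le t}\mu_s\Delta F_s\Big\|\le C\Big\|\sum_{s\le t}\mu_s\Delta Y_s\Big\|+Ct^{65}\qquad\text{whenever }\sum|\mu_s|\le3 .$$

**Proof.** Define operators on functions of time by
$$(\mathcal H_lg)_s=\int_0^sr_{s',1}\langle h^l_{s',1},h^l_{s,1}\rangle g_{s'}\,ds',\qquad(\mathcal D_lg)_s=\int_0^sr_{s',1}\langle\delta^l_{s',1},\delta^l_{s,1}\rangle g_{s'}\,ds' .$$
Let $\gamma$ be any path ending in layer $1$, and extend it to $\gamma'=\gamma\pi_2$ and $\gamma''=\gamma\pi_2\pi_1$. These two paths have positive length, so they receive no new sources. Their last types are active at $x_1$ only. The last step of $\gamma'$ goes upward, so $\gamma'$ receives nothing from $(W^3)^*$. For the input $x_1$, the rules therefore give
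$$z^2[\gamma']=h^1[\gamma]+\mathcal H_1b^2[\gamma'],\qquad b^2[\gamma']=\mathcal D_3z^2[\gamma'],$$
$$b^1[\gamma'']=b^2[\gamma']+\mathcal D_2z^1[\gamma''],\qquad z^1[\gamma'']=\mathcal H_0b^1[\gamma''].$$
Solving these equations, we get
$$z^1[\gamma'']=(I-\mathcal H_0\mathcal D_2)^{-1}\mathcal H_0\,(I-\mathcal D_3\mathcal H_1)^{-1}\mathcal D_3\;h^1[\gamma].$$

Let $K$ be the kernel of this operator, which does not depend on $\gamma$. By Lemma 2, the leading term $\mathcal H_0\mathcal D_3$ has kernel $(K_0+o(1))(s-s'^{\,+})$ with $K_0=r_{0,1}^2|x_1|^2\|\delta^3_{0,1}\|^2$. Every other term of the Neumann series has $k\ge4$ factors and a kernel bounded by $C^k(s-s'^{\,+})^{k-1}$. This gives the stated form of $K$.

With $w=\sum\mu_sz^1_{s,1}$, we have shown that
$$\sum_s\mu_s\Delta F_s=\sum_\gamma M_\gamma\,w[\gamma\pi_2\pi_1].$$
Apply Lemma 6 with $\beta=\pi_1$, and note that $\Delta w=\sum\mu_s\Delta Y_s$ on $G$. ∎

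#### A.2.3 Amplification of a difference

Lemma 4(a) gives $\nu(t)\ge2\epsilon|x_1|-Ct$. So there is $c_1>0$ such that
$$\nu(t)\ge t\qquad\text{for }t\le\min(c_1\epsilon,t_0).\tag{7}$$

**Lemma 8.** *Suppose that $0<\epsilon\le\epsilon_0$, that all steps are at most $\epsilon^2$, and that $c_1\epsilon\le t\le t_0$. If $\nu(s)\ge s^{64}$ for all $s<t$, then $\|\Delta F_t\|^2\ge ct^{127}$.*

**Proof.** Put
$$\tau=t^{7/4},\qquad\lambda=t^3,\qquad\nu_*=\tau^{64}/2=t^{112}/2 .$$
All steps are at most $Ct^2=o(\tau)$. The proof has four steps.

**[Step 1]** We show that the path $Y$ is curved. Regress it on $u$ and $v$:
$$Y_s=A_su+B_sv+R_s ,$$
where $R$ is independent of $(u,v)$. We have $B_0=0$ and $R_0=0$. Lemma 4(a) gives
$$A_s=1+o(1),\qquad B_s-B_{s'}=(1+o(1))(s-s'),\qquad\|R_s-R_{s'}\|\le Ct^{3/10}|s-s'| .$$
Put $V_s=R_s-B_sR_t/B_t$ and $\hat v=v+R_t/B_t$. Then
$$Y_s=A_su+B_s\hat v+V_s,\qquad V_0=V_t=0,\qquad\|V_s-V_{s'}\|\le Ct^{3/10}|s-s'| .\tag{8}$$

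Let $t'$ be a time nearest to $t/2$. We claim that
$$\|V_{t'}\|\ge c_2t^2\tag{9}$$
for a constant $c_2>0$. The left side depends only on the law of one run. So in proving (9) we may replace $\epsilon$ by the constant $\epsilon_0$, keeping the schedule.

With $\rho=B_{t'}/B_t=1/2+o(1)$, we have
$$V_{t'}=Y_{t'}-\rho Y_t-(A_{t'}-\rho A_t)Y_0 .$$
Since $F_0=0$, Lemma 7 gives $\|\Delta F_{t'}-\rho\Delta F_t\|\le C\|V_{t'}\|+Ct^{65}$. On the other hand, $\|h^1_{s,1}-h^1_{0,1}\|\le Ct$ and $\int_0^sK(s,s')\,ds'=K_0s^2/2+o(t^2)$. Therefore
$$\Delta F_{t'}-\rho\Delta F_t=-\frac{K_0t^2}8\,\Delta h^1_{0,1}+o(t^2).$$
At $\epsilon=\epsilon_0$, the norm $\|\Delta h^1_{0,1}\|$ is a positive constant. This proves (9), and we return to the given $\epsilon$.

**[Step 2]** We construct an event $\mathcal A$, independent of all later auxiliary randomness, such that
$$\Pr(\mathcal A)\ge ct\lambda\nu_*\ge ct^{116},$$
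and on which
$$0<Y_s\le\tfrac14\ \text{ on }[0,t],\qquad Y_s\ge ct^2\ \text{ on }[t-\tau,t],\qquad Y_{s_*}\le\lambda\nu_*\ \text{ for some }s_*\in(\tau,t-\tau).\tag{10}$$

By (9), the event $V_{t'}\le-c_2t^2$ has probability at least $0.15$. By (8), Lemma 1(b) and $t^{3/10}\tau=o(t^2)$, the following hold with probability $1-o(1)$:
$$|R_t/B_t|\le1,\qquad\max_s|V_s|\le t,\qquad|V_s|\le c_2t^2/10\ \text{ on }[0,\tau]\cup[t-\tau,t].$$
Condition on a path $R$ with all four properties. Then $|\hat v|\le c_2t/20$ with probability at least $ct$. Condition also on such a value of $v$.

Put $X_s=(B_s\hat v+V_s)/A_s$, so that $Y_s=A_s(u+X_s)$. We have $\max|X_s|\le2t$ and $X_{t'}\le-0.8c_2t^2$, while $|X_s|\le0.3c_2t^2$ on the two end intervals. So the first minimizer $s_*$ of $X$ lies in $(\tau,t-\tau)$. Finally, require
$$0<u+X_{s_*}\le\lambda\nu_*/2 .$$
Since $u$ is independent of $(v,R)$, this has conditional probability at least $c\lambda\nu_*$. Together these requirements define $\mathcal A$, and they imply (10).

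**[Step 3]** We show that a nearby path is stopped at zero with constant conditional probability. Let $E=Y-\mathrm E(Y\mid Y')$, and let $\tilde E$ be a copy of $E$ independent of everything else. Define
$$Y^\sharp=Y-\lambda^2E+\sqrt{2\lambda^2-\lambda^4}\;\tilde E .$$
The process $E$ is independent of $Y'$, and $(1-\lambda^2)^2+2\lambda^2-\lambda^4=1$. Hence $(Y^\sharp,Y')$ has the same law as $(Y,Y')$.

Put $q(s)=\|E_s\|$. Lemma 4(b) and the hypothesis give $q(s)\ge\nu_*$ on $[\tau,t-\tau]$. Since $E$ is an orthogonal projection of $Y$, we have $\|E_s-E_{s'}\|\le C|s-s'|$. Also $q(0)\le\nu(0)\le Ct$.

Let $\mathcal B$ be the event that at least one of the following fails:
$$\max_s|E_s|\le1,\qquad\max_s|Y_s-Y'_s|\le\tfrac12,\qquad|E_s|\le q(s)/\lambda\ \text{ on }[\tau,t-\tau].$$
By Lemma 1(b), each of the first two fails with probability at most $2e^{-c/t^2}$. For the third, cover $[\tau,t-\tau]$ by at most $C/\nu_*$ intervals of length $c\nu_*$. On each interval, the norm of the first value of $E$ plus the norms of its increments is at most twice the minimum of $q$ there. So Lemma 1(b) bounds the failure probability by $C\nu_*^{-1}e^{-c/\lambda^2}$. It follows that $\Pr(\mathcal A\setminus\mathcal B)\ge ct^{116}$.

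Condition on everything except $\tilde E$, on the event $\mathcal A\setminus\mathcal B$. The event $\tilde E_{s_*}\le-2q(s_*)$ has probability greater than $0.02$. For a suitable $C$, the event $\max|\tilde E_s|\le Ct$ has probability at least $0.99$. When both occur,
$$Y^\sharp_{s_*}\le\lambda\nu_*+\lambda q(s_*)-2\lambda q(s_*)\le0,\qquad\max_s|Y^\sharp_s-Y_s|\le Ct^4 .$$

For a path $y$, define
$$\Phi(y)=\int_0^tK(t,s)\,y_s\,I\Big(\min_{s'\le s}y_{s'}>0\Big)\,ds .$$
Recall that $K\ge0$. Before $Y^\sharp$ first becomes nonpositive, the integrands of $\Phi(Y)$ and $\Phi(Y^\sharp)$ differ by at most $Ct^4K(t,s)$. From then on, the second is zero and the first is nonnegative. By (10),
$$\Phi(Y)-\Phi(Y^\sharp)\ge ct^2\tau^2-Ct^6\ge ct^{11/2}.$$
So $\Phi(Y')$ is at distance at least $ct^{11/2}/2$ from one of $\Phi(Y)$ and $\Phi(Y^\sharp)$. All three paths are bounded by $1$ in absolute value. Since the two pairs have the same law, we conclude that
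$$\Pr\left\{|\Phi(Y)-\Phi(Y')|\ge ct^{11/2},\ \max_s|Y_s|\le1,\ \max_s|Y'_s|\le1\right\}\ge ct^{116}.\tag{11}$$

**[Step 4]** We return to the network. For $i\ge2$, put $\kappa_i=x_i^Tx_1/|x_1|^2$ and $\zeta_i=W^1(x_i-\kappa_ix_1)$. Let $\mathcal G$ be the event that
$$\zeta_i<-|\kappa_i|\quad\text{and}\quad S\zeta_i<-|\kappa_i|\qquad\text{for all }i\ge2 .$$
The vectors $x_i-\kappa_ix_1$ are linearly independent and orthogonal to $x_1$. Hence $\Pr(\mathcal G)\ge c$, and $\mathcal G$ is independent of $(Y,Y')$.

While a node is active at no input other than $x_1$, its weight vector moves along $x_1$, so $z^1_{s,i}=\zeta_i+\kappa_iz^1_{s,1}$. On $\mathcal G\cap\{\max|Y_s|\le1\}$, induction in time shows that the node stays inactive at $x_2,\dots,x_m$. It also shows that $z^1_{s,1}=Y_s$ up to and including the first time at which $Y_s\le0$. After that time the node does not move.

Thus $F_t=\Phi(Y)$ on this event, and the same holds for the second run. Now (11) gives $\|\Delta F_t\|^2\ge ct^{11}\cdot t^{116}$. ∎

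#### A.2.4 Proof of Theorem 1

We prove $\nu(t)\ge t^{64}$ for all $t\le t_0$ by induction along the schedule. For $t\le c_1\epsilon$ this follows from (7). For larger $t$, Lemmas 7 and 8 give
$$\nu(t)\ge ct^{63.5}-Ct^{65}\ge t^{64},$$
provided that $t_0$ is small enough. No constant in this argument depends on $\epsilon$ or on the schedule.

Finally, $\Delta h^1_{t,1}=\Delta Y_t$ on $G$. By Lemma 1(a),
$$D(t)=\|\Delta h^1_{t,1}\|\ge\|1_G\Delta Y_t\|\ge c\,\nu(t)\ge ct^{64}.\qquad∎$$

### A.3 Proofs of the corollaries

**Proof of Corollary 1.** Let $d(N,N')=\lim_n\|h^{[N]}-h^{[N']}\|$. Write $D^{[N]}$ for the value of $D(t)$ with $N$ equal steps. Each of the two perturbed initializations has the standard law, so the triangle inequality gives
$$D^{[N']}\le D^{[N]}+2d(N,N').$$
By Theorem 1, the left side is at least $ct^{64}$ once $t/N'\le\epsilon^2$. Let $N'\to\infty$ and then $\epsilon\to0$. Proposition 1 gives $D^{[N]}\to0$, which proves the first claim. The second follows from $\|h^{[N]}-h^{[N']}\|\le\|h^{[N]}-g_n\|+\|h^{[N']}-g_n\|$. ∎

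**Proof of Corollary 2.** First consider the limit run for the linear loss $-f$, for which $r\equiv1$. We claim that
$$cs\le f_s\le Cs\qquad\text{for }s\le t_0 .\tag{12}$$
Write $h^l_s-h^l_0=\chi^l(z^l_s-z^l_0)$, where $\chi^l\in[0,1]$, and $\chi^l=\sigma'(z^l_0)$ wherever the sign has not changed. Put $\hat\delta^{L+1}=1$ and $\hat\delta^l=\chi^l(W^{l+1})^*\hat\delta^{l+1}$. Substituting (1) layer by layer gives
$$f_s=\sum_{l=1}^{L+1}\int_0^s\langle\hat\delta^l,\delta^l_{s'}\rangle\,\langle h^{l-1}_{s'},h^{l-1}_s\rangle\,ds' .$$
As in Lemma 2(c), $\|\hat\delta^l-\delta^l_0\|\le Cs^{3/10}$. So each integrand is close to a positive constant, which proves (12).

Now take the square loss, and let $\rho_k$ be the residual of the limit run after $k$ steps. While the residuals are positive, this run coincides with the linear-loss run on the schedule $s_k=\eta\sum_{j<k}\rho_j$.

Suppose that $\rho_0,\dots,\rho_{k-1}>0$ and $s_k\le t_0$. Lemma 2(a) gives $\rho_k\ge(1-C\eta)\rho_{k-1}>0$. Then (12) gives $\rho_k\le y$ and $s_k\le y/c$. Hence $s_{k+1}\le y/c+\eta y\le t_0$ when $y_0$ is small. By induction these bounds hold for all $k$.

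It follows that $\sum_k\rho_k<\infty$, so $\rho_k\to0$. By (12), $s_k\ge y/(2C)$ for large $k$. The steps $\eta\rho_k$ are at most $\epsilon^2$, so Theorem 1 for the linear loss bounds the distance in the limit model below by $cs_k^{64}\ge c'y^{64}$. By Lemma 3 the limit preactivations have no atoms at any step. The argument of Section A.1.3 therefore shows that this distance is the limit of $D_n$ for the square loss. ∎

**Proof of Corollary 3.** Add $x$ to the inputs with residual identically zero, and include it in the definitions of the types and of the $Q_l$. This does not change training. The refined types have positive probabilities, because the $m+1$ inputs are linearly independent. Lemmas 2, 5 and 6 hold with the same proofs, after decreasing $t_0$ and $\epsilon_0$.

Put $\kappa=x^Tx_1/|x_1|^2\ne0$. Consider the first-layer type that is active exactly at $x_1$ and $x$. On its part outside $Q_1$,
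$$\Delta h^1_t(x)=\kappa\,\Delta Y_t+2\epsilon\,\Xi(x-\kappa x_1).$$
The two terms are independent Gaussians. So Lemma 1(a) gives $\|\Delta h^1_t(x)\|\ge c\nu(t)\ge ct^{64}$.

Let $\beta_l$ be the type of layer $l$ that is active at $x$ only. The time integrals in (1) contribute nothing to paths of positive length ending at such a type. Hence
$$z^L_t(x)[\gamma\beta_2\cdots\beta_L]=h^1_t(x)[\gamma]$$
for every path $\gamma$ ending in layer $1$. Lemma 6 now yields
$$\|1_{\beta_L\setminus Q_L}\Delta h^L_t(x)\|\ge c\|\Delta h^1_t(x)\|-Ct^{65}\ge ct^{64}.\tag{13}$$

At width $n$, let $\mathcal I$ be the set of last-layer nodes that are inactive at all training inputs, in both runs, at all times before $t$. The weights $a_j$ with $j\in\mathcal I$ are not updated. Changing them affects neither $\mathcal I$ nor any other weight. So, given $\mathcal I$ and all other initial weights, they are independent standard Gaussians.

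Under this conditioning, $\sqrt n\,(f_t(x)-f'_t(x))$ is Gaussian with variance
$$\frac1n\sum_{j\in\mathcal I}\left(h^L_t(x)_j-h'^{\,L}_t(x)_j\right)^2 .$$
By Section A.1.3, Lemma 3 and (13), the lower limit of this variance is at least $ct^{128}$ almost surely. The claim follows from the bound on the Gaussian density. ∎
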